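\documentclass[reqno,11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[One size versus one age]{One Size versus One Age: Controllability from
Curves in Population Dynamics with Age, Size Structuring and Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

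\begin{abstract}
We study how far the control support can be reduced in the linear model of a
diffusing population structured by age and size. The control is localized in
space and acts only on finitely many arcs of the age--size plane, crossed by
newborns before they become fertile. We assume that no newborn reaches the
maximal size, that the birth kernel has finite rank and positive reproduction
number, and that the net fertility is piecewise analytic in age and entire of
finite order in size. We prove that the system is then null controllable in some
time if and only if the age is nonconstant on one of the arcs. Thus an
arbitrarily short segment of a single size is enough, while finitely many ages
never are. Examples show that the finite rank cannot be dropped and that the
regularity cannot be relaxed to $C^\infty$. The proofs combine a spectral
inequality, extrapolation in the size at birth, and the backward solvability of
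the renewal equation.
\end{abstract}

\maketitle

\section{Introduction and main results}

Individuals born on the same day need not have the same size, and they then reach
a given size at different ages. A device which acts on one size therefore touches
each individual only once, but acts on a birth cohort during a whole interval of
time. A device which acts on one age does not. We show that this difference can
decide null controllability.

Let $\Omega\subset\R^d$ be a smooth bounded connected open set, and let $A$ and
$S$ be the maximal age and size. We consider Webb's model \cite{Webb}, in the form
studied by Simpor\'e and Biccari \cite{SB}. The density $y(x,a,s,t)$ solves
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\partial_ty+\partial_ay+\partial_sy-\Delta y+(\mu_1(a)+\mu_2(s))y=mu
 &\text{in }\Omega\times(0,A)\times(0,S)\times(0,T),\\[2pt]
\partial_\nu y=0&\text{for }x\in\partial\Omega,\\[2pt]
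y(x,0,s,t)=\displaystyle\int_0^A\!\!\int_0^S\beta(a,\hat s,s)y(x,a,\hat s,t)\,d\hat s\,da,&\\[8pt]
y(x,a,0,t)=0,\qquad y(x,a,s,0)=y_0(x,a,s).&
\end{array}\right.
\end{equation}
Here $u$ is the control and $m$ describes its support. The mortality and the
fertility satisfy the following hypotheses throughout.
\begin{itemize}
\item[$(H_1)$] $\mu_1\in L^1_{loc}[0,A)$ and $\mu_2\in L^1_{loc}[0,S)$ are
nonnegative, and $\int_0^A\mu_1=\int_0^S\mu_2=+\infty$.
\item[$(H_2)$] $\beta$ is continuous and nonnegative on $[0,A]\times[0,S]^2$.
\item[$(H_3)$] $\beta(a,\hat s,s)=0$ for $a\le\hat a$, where $0<\hat a<A$.
\item[$(H_4)$] $\beta(a,\hat s,s)=0$ for $s\ge s_e$, where $s_e>0$ and $A+s_e<S$.
\end{itemize}
These are the hypotheses of \cite{SB}, together with the inequality $A+s_e<S$,
which says that no newborn reaches the maximal size. An individual born with size
$\sigma\in[0,s_e]$ follows the characteristic $s=a+\sigma$.

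In \cite{SB}, $m$ is the characteristic function of the product of a set
$\omega\subset\Omega$ with a rectangle or an oblique band of the age--size plane.
We replace these two-dimensional regions by curves.

\begin{definition}
An \emph{arc} is a set
$\Gamma=\{(\alpha(\sigma),\alpha(\sigma)+\sigma):\sigma\in I\}$, where
$I\subset[0,s_e]$ is a compact interval of positive length and
$\alpha:I\to[0,A)$ is Lipschitz. The arc is \emph{juvenile} if $\alpha<\hat a$.
It has \emph{constant age} if $\alpha$ is constant.
\end{definition}

A segment of the single size $s_*$ corresponds to $\alpha(\sigma)=s_*-\sigma$,
and a control of the births to $\alpha=0$. We fix arcs $\Gamma_1,\dots,\Gamma_L$
and a measurable set $\omega\subset\Omega$ such that
\[
|\omega|>0,\qquad \Omega\setminus\overline\omega\neq\emptyset .
\]
The control is $u=(u_l)$, with $u_l\in L^2(\omega\times I_l\times(0,T))$. The term
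$mu$ is a measure carried by the arcs: along the characteristic $s=a+\sigma$, with
$\sigma\in I_l$, the density jumps by $\one_\omega u_l(\cdot,\sigma,t)$ at the age
$\alpha_l(\sigma)$. The solution is given by formula \eqref{sol} below. The system
is \emph{null controllable in time $T$} if every
$y_0\in L^2(\Omega\times(0,A)\times(0,S))$ admits a control with $y(T)=0$. As in
\cite[Theorems 1.1 and 1.2]{SB}, no sign is imposed on $u$ or $y$.

Set $\pi_1(a)=e^{-\int_0^a\mu_1}$, $\pi_2(s)=e^{-\int_0^s\mu_2}$ and
$\Pi(a,s)=\pi_1(a)\pi_2(s)$. The \emph{net fertility} is
\[
F(a,\sigma,s)=\Pi(a,a+\sigma)\,\beta(a,a+\sigma,s),\qquad
0\le a\le A,\quad 0\le\sigma\le s_e .
\]
Functions of the age are extended by zero outside $[0,A]$. We shall use two
further hypotheses.
\begin{itemize}
\item[$(H_5)$] \emph{Finite rank.} We have
$\beta(a,\hat s,s)=\sum_{i=1}^r\beta_i(a,\hat s)\kappa_i(s)$, where $\beta_i$ and
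$\kappa_i$ are continuous and nonnegative, $\beta_i=0$ for $a\le\hat a$, and
$\kappa_i=0$ for $s\ge s_e$. With the column vectors $\kappa=(\kappa_i)$ and
$f(a,\sigma)=\big(\Pi(a,a+\sigma)\beta_i(a,a+\sigma)\big)$, put
\[
K(a)=\int_0^{s_e}f(a,\sigma)\,\kappa(\sigma)^{\top}\frac{d\sigma}{\pi_2(\sigma)} .
\]
The reproduction number $\mathcal R$, that is, the spectral radius of
$\int_0^AK$, is positive.
\item[$(H_6)$] \emph{Regularity.} The interval $[\hat a,A]$ is a finite union of
compact intervals $J_i$ with the following property. The restriction of $f$ to
$J_i\times[0,s_e]$ extends holomorphically to $U_i\times\mathbb C$, where $U_i$ is
a complex neighbourhood of $J_i$, and
$|f(a,\sigma)|\le Ce^{|\sigma|^\gamma}$ there, for some $C,\gamma\ge1$.
\end{itemize}
The case $r=1$ means that the size of a newborn does not depend on its mother. The
condition $\mathcal R>0$ only excludes populations which disappear in finite time
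without control. Both hypotheses hold, for instance, when $\mu_1=1/(A-a)$,
$\mu_2=1/(S-s)$ and $\beta=(a-\hat a)_+e^{-(\hat s-s_0)^2}\kappa(s)$ with
$\kappa\not\equiv0$.

We can now state the main results.

\begin{theorem}\label{T1}
Assume $(H_1)$--$(H_6)$. If one of the arcs is juvenile and does not have constant
age, then \eqref{sys} is null controllable in every time $T\ge(r+3)A$.
\end{theorem}

\begin{theorem}\label{T2}
Assume $(H_1)$--$(H_6)$. If every arc has constant age, then \eqref{sys} is not
null controllable in any time.
\end{theorem}

\begin{corollary}
Assume $(H_1)$--$(H_6)$ and let the arcs be juvenile. Then \eqref{sys} is null
controllable in some time if and only if the age is nonconstant on one of the
arcs.
\end{corollary}

Suppose now that the net fertility is a polynomial of bounded degree in the size
of the mother. Then the positive result needs neither finite rank nor regularity
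in age, and the time is shorter.

\begin{theorem}\label{T3}
Assume $(H_1)$--$(H_4)$, and suppose that all the functions
$\sigma\mapsto F(a,\sigma,s)$ belong to one finite-dimensional space of entire
functions of finite order. If one of the arcs is juvenile and does not have
constant age, then \eqref{sys} is null controllable in every time $T\ge2A$.
\end{theorem}

The last theorem marks the limits of these statements.

\begin{theorem}\label{T4}
Let $\mu_1=1/(A-a)$, and let $\mu_2$ vanish on $[0,A+s_e]$. Let $\kappa$ be
continuous, positive on $(0,s_e)$ and zero on $[s_e,S]$.
\begin{enumerate}
\item If $\beta=(a-\hat a)_+e^{-(s-\hat s+a)^2}\kappa(s)$, no finite family of
juvenile arcs gives null controllability, whatever the time.
\item Let $s_e<s_*<\hat a<A-s_e$ and $I=[0,s_e]$. There is a kernel satisfying
$(H_2)$--$(H_5)$, with $r=1$ and $f\in C^\infty$, for which the system is null
controllable in time $2A+s_e$ from the single age $\alpha=s_*$, and in no time
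from the single size $\alpha=s_*-\sigma$.
\item If $\beta=(a-\hat a)_+\kappa(s)$ and the arcs are juvenile, with largest age
$\bar\alpha$, the system is not null controllable in any time
$T<2A-\bar\alpha$.
\end{enumerate}
\end{theorem}

\begin{remark}
In (1), the size at birth is inherited up to a Gaussian error. The net fertility
has the regularity required in $(H_6)$, so the finite rank cannot be removed from
Theorem \ref{T1}. By (2), Theorems \ref{T1} and \ref{T2} both become false if
$(H_6)$ is replaced by $f\in C^\infty$. By (3), the time $2A$ in Theorem \ref{T3}
is the best one that is independent of the arc and of the kernel.
\end{remark}

\begin{remark}
The arc in Theorems \ref{T1} and \ref{T3} may be arbitrarily short, so that most
individuals never cross it. A set of zero length meets only a null set of
characteristics. Hence supports of smaller dimension in the age--size plane make
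no sense in $L^2$.
\end{remark}

The controllability of age-structured populations with diffusion goes back to
Ainseba and Ani\c ta \cite{AA}. Maity, Tucsnak and Zuazua \cite{MTZ,MTZ2}
localized the control in space and in an interval of ages, by using the
observability of the heat equation along characteristics. Simpor\'e and Biccari
\cite{SB} applied this method to \eqref{sys}. For the support
$\omega\times(a_1,a_2)\times(s_1,s_2)$ they require
\begin{equation}\label{geo}
\max\{s_1,S-s_2\}<\min\{a_2,\hat a\}-a_1 ,
\end{equation}
and in \cite[Section 5.2]{SB} they discuss smaller supports in the space variable.
Degenerate diffusion and other growth and birth laws are treated in
\cite{SEB,Sim}. In these three papers the support has nonempty interior in the
age--size plane. For models without size, Bargo and Simpor\'e \cite{BS} study
controls acting on the youngest ages or at birth. Olive \cite{Ol} finds, under the
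Fattorini--Hautus test, the minimal time for an equation with a nonlocal mortality
term controlled on a band of ages. We know of no earlier controllability result
for \eqref{sys} from a curve.

On a curve, one cannot argue along each characteristic separately. A
characteristic receives finitely many impulses, and these do not steer the heat
equation to zero; see Qin and Wang \cite{QW}. Burq and Moyano \cite{BM} obtain
null controllability with an infinite sequence of impulses. The controls built
here cancel the births, and natural death does the rest.

The new points are the following.
\begin{itemize}
\item We prove an observability estimate for a whole birth cohort, in which
different spatial frequencies are read on different sizes at birth (Proposition
\ref{cohort}). It is a variant of the Lebeau--Robbiano method \cite{LR};
logarithmic refinements of that method appear in \cite{DM}.
\item We absorb the error term of this estimate by solving the renewal equation
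backwards. For this we use the determinant of the equation, as in the theory of
small solutions of delay equations \cite{Hen}.
\item For constant ages, we multiply a wave packet of the renewal equation by a
heat solution which is small in $\omega$ whenever the packet is observed. Gaussian
decay is a classical source of lower bounds for the heat equation \cite{Mil}. Here
it gives an obstruction in arbitrarily large time.
\end{itemize}

Section 2 introduces the renewal equation and its adjoint. Section 3 proves an
observability inequality and Theorems \ref{T1} and \ref{T3}. Section 4 proves
Theorems \ref{T2} and \ref{T4}. Section 5 contains comments and open problems.

\section{The renewal equation and its adjoint}

We write $\X=L^2(\Omega)$, with norm $\|\cdot\|$, and we omit the variable $x$. Let
$(\phi_k)$ be an orthonormal basis of Neumann eigenfunctions,
$-\Delta\phi_k=\lambda_k\phi_k$. The projection on the modes with
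$\lambda_k\le\Lambda$ is denoted by $\PP_\Lambda$. Controls are extended by zero
outside $(0,T)$, and we index them by the date of birth $c$:
\[
v_l(\sigma,c)=\frac{u_l(\sigma,c+\alpha_l(\sigma))}
{\Pi(\alpha_l(\sigma),\alpha_l(\sigma)+\sigma)} .
\]
The $L^2$ norms of $u_l$ and $v_l$ are equivalent. Let $b(s,t)$ be the birth
integral in \eqref{sys}, with $b=0$ for $t<0$. With $\sigma=s-a$, the solution is
\begin{equation}\label{sol}
\begin{aligned}
\frac{y(a,s,t)}{\Pi(a,s)}={}&\one_{\{t<\min(a,s)\}}
\frac{e^{t\Delta}y_0(a-t,s-t)}{\Pi(a-t,s-t)}
+\one_{\{\sigma>0\}}\frac{e^{a\Delta}b(\sigma,t-a)}{\pi_2(\sigma)}\\
&+\sum_l\one_{\{\sigma\in I_l,\ a>\alpha_l(\sigma)\}}\,
e^{(a-\alpha_l(\sigma))\Delta}\one_\omega v_l(\sigma,t-a).
\end{aligned}
\end{equation}
Substitution in the birth integral gives
\begin{equation}\label{ren0}
\begin{aligned}
b(s,t)=b_0(s,t)&+\int_0^{s_e}\!\!\int_0^AF(a,\sigma,s)\,
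\frac{e^{a\Delta}b(\sigma,t-a)}{\pi_2(\sigma)}\,da\,d\sigma\\
&+\sum_l\int_{I_l}\int_{\alpha_l(\sigma)}^AF(a,\sigma,s)\,
e^{(a-\alpha_l(\sigma))\Delta}\one_\omega v_l(\sigma,t-a)\,da\,d\sigma .
\end{aligned}
\end{equation}
The term $b_0$ is the contribution of $y_0$. It vanishes for $t\notin[0,A]$ and is
bounded by $C\|y_0\|_{L^2}$. Equation \eqref{ren0} is a Volterra equation with
bounded kernel. It has a unique solution, and $y(t)\in L^2$ depends continuously
on $(y_0,u)$. From \eqref{sol} we read that, for $T\ge A$,
\begin{equation}\label{ext}
b(\cdot,c)=0\ \text{ and }\ v_l(\cdot,c)=0\ \text{ for all $l$ and }T-A<c<T
\quad\Longrightarrow\quad y(T)=0 .
\end{equation}
Conversely, if $y(T)=0$, then $y$ and $b$ vanish for $t>T$, by uniqueness.

In the rest of this section we assume $(H_5)$ and $(H_6)$. Then
$b(s,t)=\kappa(s)\cdot B(t)$, where $B(t)\in\X^r$ solves
\begin{equation}\label{ren}
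\begin{aligned}
B(t)=B_0(t)&+\int_0^AK(a)e^{a\Delta}B(t-a)\,da\\
&+\sum_l\int_{I_l}\int_{\alpha_l(\sigma)}^Af(a,\sigma)\,
e^{(a-\alpha_l(\sigma))\Delta}\one_\omega v_l(\sigma,t-a)\,da\,d\sigma ,
\end{aligned}
\end{equation}
and $B_0$ has the same properties as $b_0$. Given $p_0\in L^2(0,A;\X^r)$, extended
by zero, the \emph{adjoint state} $p$ and its traces $q_l$ on the arcs are defined
by
\begin{gather}
p(t)=p_0(t)+\int_0^AK(a)^\top e^{a\Delta}p(t-a)\,da,\qquad p=0\ \text{ for }t<0,
\label{adj}\\
q_l(\sigma,t)=\int_{\alpha_l(\sigma)}^Ae^{(a-\alpha_l(\sigma))\Delta}
f(a,\sigma)\cdot p(t-a)\,da .\label{trace}
\end{gather}
Pairing \eqref{ren} with $p(\tau-t)$ and using Fubini's theorem, we obtain for
every $\tau>0$
\begin{equation}\label{dual}
\begin{aligned}
\int_{\tau-A}^\tau\langle B(t),p_0(\tau-t)\rangle\,dt
={}&\int_0^A\langle B_0(t),p(\tau-t)\rangle\,dt\\
&+\sum_l\int_\R\int_{I_l}\langle v_l(\sigma,c),
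\one_\omega q_l(\sigma,\tau-c)\rangle\,d\sigma\,dc .
\end{aligned}
\end{equation}

We call a function on $\R$ \emph{piecewise analytic} if it vanishes for $t<0$ and
if every bounded interval splits into finitely many intervals, on each of which it
agrees with a function holomorphic near the closure. This class is stable under
convolution. Indeed, take pieces $g_1,g_2$ carried by intervals $J_1,J_2$. Between
consecutive points of $\partial J_1+\partial J_2$, their convolution is
$\int_{e_1(t)}^{e_2(t)}g_1(s)g_2(t-s)\,ds$ with $e_1,e_2$ affine. Integration over
the segment $[e_1(t),e_2(t)]$ extends it to complex $t$ near the closed interval.
This argument also shows that break points, neighbourhoods and bounds are uniform
in a parameter if they are so for the factors. By $(H_6)$, $K$ is piecewise
analytic.

Let $\bD=\delta_0\mathrm{Id}-K^\top$. Its forward convolution inverse is
\[
\bE_+=\delta_0\mathrm{Id}+\sum_{j\ge1}(K^\top)^{*j}.
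\]
Since $\supp K\subset[\hat a,A]$, the sum is locally finite, hence piecewise
analytic.

\begin{proposition}\label{res}
Assume $(H_1)$--$(H_6)$.
\begin{enumerate}
\item There is a matrix distribution $\bE_-$, supported in
$(-\infty,(r-1)A-\hat a]$, such that $\bE_-*\bD=\delta_0\mathrm{Id}$.
\item There is no $\tau>0$ such that $\bE_+$ is $C^\infty$ on $(\tau,\infty)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Determinants and adjugates are taken for the convolution product. We have
$D:=\det\bD=\delta_0+D_1$, where $D_1$ is piecewise analytic and supported in
$[\hat a,rA]$. For real $z$, the matrix $\int K(a)e^{-za}da$ is nonnegative. Its
spectral radius tends to $0$ as $z\to+\infty$, and is at least
$e^{\hat a|z|}\mathcal R$ for $z<0$. By continuity and the Perron--Frobenius
theorem, this matrix has the eigenvalue $1$ for some $z$. The Laplace transform of
$D$ vanishes there, so $D_1\ne0$.

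(1) Let $\ell=\max\supp D_1\ge\hat a$. The last analytic piece of $D_1$ vanishes at
$\ell$ to a finite order $n\ge0$. Hence, for some $c\neq0$ and $\eta>0$,
\[
D^{(n+1)}=c\,\delta_\ell*(\delta_0-d_1-d_2),
\]
where $d_1$ is a bounded function supported in $[-\eta,0]$ and $d_2$ is a
distribution with compact support in $(-\infty,-\eta]$. We work in the convolution
algebra of distributions supported in $(-\infty,0]$. There $\delta_0-d_1$ has the
Volterra inverse $d_3=\delta_0+\sum_{j\ge1}d_1^{*j}$, and $\delta_0-d_3*d_2$ is
inverted by a locally finite Neumann series. So $D^{(n+1)}$ has an inverse
supported in $(-\infty,-\ell]$. Differentiating it $n+1$ times, we get $E$ with
\[
E*D=\delta_0,\qquad \supp E\subset(-\infty,-\hat a].
\]
The adjugate of $\bD$ is supported in $[0,(r-1)A]$, and we take
$\bE_-=E*\operatorname{adj}\bD$.

(2) Otherwise $\bE_+$ is the sum of a compactly supported distribution and a
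smooth function supported in $[0,\infty)$. The same is then true of its
determinant, say $\det\bE_+=G_0+G_1$ with $G_1$ smooth. Since
$D*\det\bE_+=\delta_0$, the function $\varphi=D*G_1=\delta_0-D*G_0$ is smooth and
compactly supported. Convolution with $E$ gives $G_0=E-E*\varphi$, which is smooth
near $0$. This is impossible, because $\det\bE_+=\delta_0$ near $0$.
\end{proof}

\section{An observability inequality}

In this section we use only one arc, which is juvenile and does not have constant
age. The other controls are set to zero, and we drop the index $l$. We write
$\rho=\hat a-\alpha$ for the time from the arc to the age $\hat a$. Thus
\begin{equation}\label{rho}
\rho:I\to(0,\hat a]\quad\text{is Lipschitz and nonconstant.}
\end{equation}

\subsection{Proof of Theorem \ref{T1}}
Null controllability persists when $T$ increases, so we fix $T=(r+3)A$. Theorem
\ref{T1} reduces to the following statement.

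\begin{theorem}\label{obs}
Under the assumptions of Theorem \ref{T1}, there is $C>0$ such that every solution
of \eqref{adj} satisfies
\begin{equation}\label{obsineq}
\int_{T-A}^T\|p(t)\|^2dt\le C\int_A^T\!\!\int_I\|\one_\omega q(\sigma,t)\|^2
\,d\sigma\,dt .
\end{equation}
\end{theorem}

Indeed, by \eqref{obsineq} the linear form
$\one_\omega q|_{I\times(A,T)}\mapsto-\int_0^A\langle B_0(t),p(T-t)\rangle\,dt$ is
well defined and bounded. The Riesz theorem gives $v\in L^2$, supported in
$0<c<T-A$, for which the right-hand side of \eqref{dual} with $\tau=T$ vanishes
for every $p_0$. The corresponding $u$ is supported in $(0,T)$. Then $B=0$ on
$(T-A,T)$, and $y(T)=0$ by \eqref{ext}.

To prove Theorem \ref{obs}, we first recall the spectral inequality for the
Neumann Laplacian.

\begin{proposition}[{\cite[Theorem 1]{BM}}]\label{spec}
If $\omega'\subset\Omega$ has positive measure, there is $C>0$ such that
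$\|\PP_\Lambda z\|\le Ce^{C\sqrt\Lambda}\|\one_{\omega'}\PP_\Lambda z\|$ for all
$z\in\X$ and $\Lambda>0$.
\end{proposition}

We also need to extrapolate in the size at birth, at a subexponential cost.

\begin{lemma}\label{extra}
Let $\gamma\ge1$. There is $R_0$ with the following property. Let $R\ge R_0$, let
$I'\subset[0,s_e]$ be an interval of length at least $1/\log R$, and let $g$ be
entire with $|g(\sigma)|\le\eta e^{|\sigma|^\gamma}$. Then
\[
\max_{[0,s_e]}|g|\le e^{R/\sqrt{\log R}}\,\|g\|_{L^2(I')}+e^{-R}\eta .
\]
\end{lemma}

\begin{proof}
Let $n=\lceil2\gamma R/\log R\rceil$, and let $g_n$ be the Taylor polynomial of
$g$ at $0$ of degree $n-1$. We have $n=o(R)$ and
$\gamma^{-1}n\log n=(2+o(1))R$. For large $R$, Cauchy's estimates on the circle of
radius $n^{1/\gamma}$ give
\[
\max_{[0,s_e]}|g-g_n|\le2\eta\,(e\,s_e\,n^{-1/\gamma})^n\le\eta e^{-3R/2}.
\]
Expanding $g_n$ in the Legendre polynomials of $I'$, we find
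$\max_{[0,s_e]}|g_n|\le(C/|I'|)^n\|g_n\|_{L^2(I')}$, where $C$ depends only on
$s_e$. For large $R$ we have $(C\log R)^n\le e^{R/\sqrt{\log R}}$. The triangle
inequality concludes the proof.
\end{proof}

The next proposition is the estimate for one birth cohort. Its error term carries
an arbitrarily strong smoothing factor $e^{-N\lambda_k}$, and this is where the age
must vary along the arc.

\begin{proposition}\label{cohort}
Let $\rho$ satisfy \eqref{rho}, and let $\gamma\ge1$, $N\ge0$ and $\theta>0$. There
is $C>0$ with the following property. Let $\Xi_k$ be entire functions with
$|\Xi_k(\sigma)|\le\eta_ke^{|\sigma|^\gamma}$ and $(\eta_k)\in\ell^2$. Put
$\Xi=\sum_k\Xi_k\phi_k$ and $\xi_k=\max_{[0,s_e]}|\Xi_k|$. Then, for
$0<\varepsilon<1$,
\begin{equation}\label{coh}
\big\|(e^{-\hat a\lambda_k}\xi_k)\big\|_{\ell^2}\le
C\varepsilon^{-\theta}\Big(\int_I\|\one_\omega e^{\rho(\sigma)\Delta}\Xi(\sigma)\|^2
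d\sigma\Big)^{1/2}
+\varepsilon\,\big\|(e^{-N\lambda_k}\eta_k)\big\|_{\ell^2}.
\end{equation}
\end{proposition}

\begin{proof}
Write $\mathcal O$ for the square root of the integral in \eqref{coh}, and
$\mathcal E=\|(e^{-N\lambda_k}\eta_k)\|_{\ell^2}$. The parameter $\Lambda$ below is
large, independently of $\Xi$.

\textbf{Step 1: frequencies and sizes.} For $j\ge0$, set
\[
\Lambda_j=\Lambda^{(3/2)^j},\qquad h_j=(\log\Lambda_j)^{-1/3},\qquad
\tau_0=\max_I\rho,\qquad\tau_{j+1}=\tau_j-3h_j .
\]
Since $\sum_jh_j=C(\log\Lambda)^{-1/3}$ and $\rho$ is nonconstant, all the $\tau_j$
exceed $\min\rho$. So $\rho$ takes the value $\tau_j-\frac32h_j$. As $\rho$ is
Lipschitz, there is an interval $I_j'\subset I$ of length
$h_j^3=1/\log\Lambda_j$ such that
\begin{equation}\label{Ij}
\tau_j-2h_j\le\rho\le\tau_j-h_j\quad\text{on }I_j' .
\end{equation}
Let $Z_0=\{k:\lambda_k\le\Lambda_1\}$, and
$Z_j=\{k:\Lambda_j<\lambda_k\le\Lambda_{j+1}\}$ for $j\ge1$. Define
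\[
\Theta_j=\Big(\sum_{k\in Z_j}e^{-2\tau_j\lambda_k}\xi_k^2\Big)^{1/2},\qquad
\Theta=\sum_{j\ge1}e^{-h_j\Lambda_j}\Theta_j .
\]
The sum $\Theta$ is finite, because $\xi_k\le C\eta_k$. We have $\hat a\ge\tau_0$,
and $\hat a\ge\tau_j+h_j$ for $j\ge1$. Hence the left-hand side of \eqref{coh} is
at most $\Theta_0+\Theta$.

\textbf{Step 2: estimate of one band.} For $k\in Z_j$, apply Lemma \ref{extra} on
$I_j'$ with $R=(N+1)\max(\lambda_k,\Lambda_j)$. Then $R\ge N\lambda_k+\Lambda_j$ and
\[
R/\sqrt{\log R}\le(N+1)h_j^{3/2}\max(\lambda_k,\Lambda_j)
\le h_j\max(\lambda_k,\Lambda_j).
\]
With $c_0=e^{h_0\Lambda}$ and $c_j=1$ for $j\ge1$, we obtain
\[
\xi_k\le c_je^{h_j\lambda_k}\|\Xi_k\|_{L^2(I_j')}
+e^{-\Lambda_j}e^{-N\lambda_k}\eta_k .
\]
The upper bound in \eqref{Ij} now gives
\[
\Theta_j\le c_j\|\PP_{\Lambda_{j+1}}e^{\rho\Delta}\Xi\|_{L^2(I_j';\X)}
+e^{-\Lambda_j}\mathcal E .
\]
For $\sigma\in I_j'$ and $i>j$, the lower bound in \eqref{Ij} gives
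$\rho(\sigma)\ge\tau_{j+1}+h_j\ge\tau_i+h_i$. Therefore
$\|(\mathrm{Id}-\PP_{\Lambda_{j+1}})e^{\rho(\sigma)\Delta}\Xi(\sigma)\|\le\Theta$.
Since $\sqrt{\Lambda_{j+1}}=\Lambda_j^{3/4}$, Proposition \ref{spec} yields
\begin{equation}\label{band}
\Theta_j\le Cc_je^{C\Lambda_j^{3/4}}(\mathcal O+\Theta)+e^{-\Lambda_j}\mathcal E ,
\end{equation}
where $C$ is independent of $j$ and $\Lambda$.

\textbf{Step 3: summation.} The sum
$\sum_{j\ge1}e^{C\Lambda_j^{3/4}-h_j\Lambda_j}$ tends to $0$ as
$\Lambda\to\infty$. We multiply \eqref{band} by $e^{-h_j\Lambda_j}$ and sum over
$j\ge1$. This gives
$\Theta\le\frac12(\mathcal O+\Theta)+e^{-\Lambda_1}\mathcal E$, so
$\Theta\le\mathcal O+2e^{-\Lambda_1}\mathcal E$. Using \eqref{band} with $j=0$, we
conclude that
\[
\Theta_0+\Theta\le e^{2h_0\Lambda}\big(\mathcal O+e^{-\Lambda^{3/2}}\mathcal E\big)
+e^{-\Lambda}\mathcal E\le e^{\theta\Lambda}\mathcal O+2e^{-\Lambda}\mathcal E
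\]
for all $\Lambda\ge\Lambda_*$, for some $\Lambda_*$. It remains to take
$\Lambda=\max\{\Lambda_*,\log(2/\varepsilon)\}$.
\end{proof}

For the adjoint state, the error term in \eqref{coh} involves earlier times. We
recover them from later ones, with a loss of derivatives in time and of a heat
factor in space. Let
\[
\delta=\hat a/4,\qquad J=(T-2A-\delta,\ T-A+2\delta).
\]
Fix $\chi\in C_c^\infty(J)$ equal to $1$ on $[T-2A,T-A+\delta]$. Fix also
$\zeta\in C_c^\infty(rA-\hat a,T)$ equal to $1$ on $[rA-2\delta,T-A+3\delta]$.
Sobolev norms below are taken in $t\in\R$, with values in $\X^r$ or $\R^r$.

\begin{proposition}\label{back}
There are an integer $M\ge1$ and $C>0$ such that every solution of \eqref{adj}
satisfies
\begin{gather}
\|p\|_{L^2(T-A,T)}\le C\|\chi p\|_{H^{-1}},\label{fw}\\
\|\zeta\,e^{(T+1)\Delta}p\|_{H^{-M}}\le C\|\chi p\|_{H^{-1}}.\label{bw}
\end{gather}
\end{proposition}

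\begin{proof}
For $T-A<t<T$, equation \eqref{adj} reads
\[
p(t)=\int_0^AK(a)^\top e^{a\Delta}(\chi p)(t-a)\,da
+\int_0^{t-T+A}K(a)^\top e^{a\Delta}\big((1-\chi)p\big)(t-a)\,da .
\]
The functions $K(a)e^{-\lambda a}$ have bounded variation, uniformly in
$\lambda\ge0$. Their Fourier transforms are thus uniformly $O((1+|\xi|)^{-1})$, and
the first term is bounded in $L^2$ by $C\|\chi p\|_{H^{-1}}$. Gronwall's lemma
gives \eqref{fw}.

Next fix $k$, and put $P(t)=e^{\lambda_kt}\langle p(t),\phi_k\rangle\in\R^r$. Then
$P_0:=\bD*P$ is supported in $[0,A]$. Let $\chi_1$ be equal to $\chi$ for
$t\le T-A$ and to $1$ afterwards, and set $h=\bD*(\chi_1P)$. This function vanishes
for $t>T-A$, and it agrees with $\bD*(\chi P)$ for $t<T-A+\delta$. It is therefore
the product of $\bD*(\chi P)$ with a fixed smooth cutoff, so
\[
\supp h\subset[0,T],\qquad\|h\|_{H^{-1}}\le C\|\chi P\|_{H^{-1}} .
\]
We have $\chi_1P=\bE_+*h$. Since $(1-\chi_1)P$ has compact support, we also have
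$(1-\chi_1)P=\bE_-*(P_0-h)$. By Proposition \ref{res}, $\bE_-*P_0$ vanishes for
$t>rA-\hat a$. Hence
\[
\zeta P=\zeta\,\big((\bE_+-\bE_-)*h\big).
\]
Only the restrictions of $\bE_\pm$ to a bounded interval matter here. We may thus
replace them by compactly supported distributions, whose Fourier transforms grow
polynomially. It follows that $\|\zeta P\|_{H^{-M}}\le C\|\chi P\|_{H^{-1}}$, with
$M$ and $C$ independent of $k$. As $\chi$ and $\zeta$ are supported in $(0,T)$,
returning from $P$ to $\langle p,\phi_k\rangle$ costs at most a factor
$C(1+\lambda_k)^{M+1}e^{T\lambda_k}\le Ce^{(T+1)\lambda_k}$. Summing the squares
over $k$ gives \eqref{bw}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{obs}]
Let $\mathcal O^2$ be the double integral in \eqref{obsineq}, and let
$Y=\|\chi p\|_{H^{-1}}$, which is finite. By \eqref{fw}, it suffices to prove
$Y\le C\mathcal O$.

\textbf{Step 1: decomposition in time.} Take
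$\psi_0\in C_c^\infty(-\delta/2,\delta/2)$ with integral $1$. Let
$\psi\in C_c^\infty(-\delta,\delta)$ be the primitive of
$\psi_0(t)-\frac12\psi_0(t/2)$, and put $\psi_n(t)=2^n\psi(2^nt)$ for $n\ge1$. Then
$2^{-n}\psi_n'(t)=2^n\psi_0(2^nt)-2^{n-1}\psi_0(2^{n-1}t)$. With $p^n=\psi_n*p$, we
get $p=p^0+\sum_{n\ge1}2^{-n}\partial_tp^n$ in $L^2_{loc}$. Therefore
\begin{equation}\label{LP}
Y\le C\sum_{n\ge0}2^{-n}\|p^n\|_{L^2(J)} .
\end{equation}

\textbf{Step 2: estimate of $p^n$.} Fix $t\in J$ and consider
\[
\Xi(\sigma)=\int_{\hat a}^Ae^{(a-\hat a)\Delta}f(a,\sigma)\cdot p^n(t-a)\,da .
\]
By $(H_6)$, Proposition \ref{cohort} applies with
$\eta_k=C\|\langle p^n,\phi_k\rangle\|_{L^2(t-A,t)}$. Since $t>A+\delta$, equations
\eqref{adj} and \eqref{trace} give
\[
p^n(t)=\int_0^{s_e}\frac{\kappa(\sigma)}{\pi_2(\sigma)}\,
e^{\hat a\Delta}\Xi(\sigma)\,d\sigma,\qquad
(\psi_n*q)(\sigma,t)=e^{\rho(\sigma)\Delta}\Xi(\sigma).
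\]
We use \eqref{coh} with $N=T+1$, $\theta=1/(2M)$ and a number
$\varepsilon_n\in(0,1)$. We obtain
\[
\|p^n(t)\|\le C\varepsilon_n^{-\theta}
\|\one_\omega(\psi_n*q)(\cdot,t)\|_{L^2(I;\X)}
+C\varepsilon_n\|e^{(T+1)\Delta}p^n\|_{L^2(t-A,t)} .
\]
Now take the $L^2$ norm over $t\in J$. For the first term, the $\psi_n$ are bounded
in $L^1$ and $J+(-\delta,\delta)\subset(A,T)$. For the second, we have
$p^n=\psi_n*(\zeta p)$ on $J+(-A,0)$, and convolution with $\psi_n$ maps $H^{-M}$
to $L^2$ with norm at most $C2^{Mn}$. By \eqref{bw},
\[
\|p^n\|_{L^2(J)}\le C\varepsilon_n^{-\theta}\mathcal O+C\varepsilon_n2^{Mn}Y ,
\]
where $C$ is independent of $n$ and $\varepsilon_n$.

\textbf{Step 3: absorption.} Choose $\varepsilon_n=\varepsilon2^{-Mn}$. Then
\eqref{LP} gives
\[
Y\le C\varepsilon^{-\theta}\mathcal O\sum_{n\ge0}2^{-n/2}
+C\varepsilon Y\sum_{n\ge0}2^{-n}.
\]
For $\varepsilon$ small enough, the last term is absorbed.
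\end{proof}

\subsection{Proof of Theorem \ref{T3}}
In finite dimension, the error term of \eqref{coh} can be absorbed within a single
cohort.

\begin{lemma}\label{mom}
Let $\rho$ satisfy \eqref{rho}. Let $g_1,\dots,g_n$ be linearly independent entire
functions of finite order, real on $\R$. There is a bounded operator
$\mathcal V:\X^n\to L^2(I;\X)$ such that, for all $z\in\X^n$,
\[
e^{\hat a\Delta}z_i+\int_Ig_i(\sigma)\,e^{\rho(\sigma)\Delta}\one_\omega
(\mathcal Vz)(\sigma)\,d\sigma=0,\qquad i=1,\dots,n .
\]
\end{lemma}

\begin{proof}
For $\varphi\in\X^n$, apply Proposition \ref{cohort} to $\Xi=\sum_ig_i\varphi_i$,
with $N=\hat a$. We can take $\eta_k=C|\langle\varphi,\phi_k\rangle|$. By the
equivalence of norms in finite dimension,
$\xi_k\ge c|\langle\varphi,\phi_k\rangle|$. For small $\varepsilon$, we get
$\|e^{\hat a\Delta}\varphi\|\le C\|\one_\omega e^{\rho\Delta}\Xi\|_{L^2(I;\X)}$.
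The lemma is the dual form of this inequality
\cite[Proposition 12.1.2]{TW}.
\end{proof}

Let $g_1,\dots,g_n$ be a basis of the real span of the functions $F(a,\cdot,s)$.
Define
\[
z_i(c)=\int_0^{s_e}g_i(\sigma)\,\frac{b_0(\sigma,c)}{\pi_2(\sigma)}\,d\sigma,\qquad
v(\cdot,c)=\mathcal Vz(c).
\]
If we insert $b=b_0$ in \eqref{ren0}, the two integrals in $\sigma$ cancel for
every $a\ge\hat a$ and every $s$. So $b=b_0$ is the solution. Both $b$ and $v$
vanish for $c\notin[0,A]$, and \eqref{ext} gives $y(2A)=0$. \qed

\section{Lack of null controllability}

\subsection{Proof of Theorem \ref{T2}}
We begin with heat solutions which are almost invisible from $\omega$ near finitely
many instants.

\begin{lemma}\label{hide}
Let $\Sigma\subset[0,\infty)$ be finite. There are $\ell,C\ge1$ such that, for every
large $R$, some solution $w$ of the Neumann heat equation satisfies
\begin{gather*}
\int_\Omega w(t)\,dx=1\quad\text{and}\quad\|w(t)\|\le\exp(R^\ell)
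\qquad\text{for }t\ge0,\\
\|\one_\omega w(t)\|\le Ce^{-R}\qquad\text{if }\dist(t,\Sigma)\le R^{-\ell}.
\end{gather*}
\end{lemma}

\begin{proof}
Fix a ball $O\subset\Omega$ at distance $d_0>0$ from $\omega$. For $\varphi$
supported in $O$, the Davies--Gaffney inequality \cite{Dav} states that
\begin{equation}\label{DG}
\|\one_\omega e^{t\Delta}\varphi\|\le e^{-d_0^2/(4t)}\|\varphi\| .
\end{equation}
It follows by differentiating
$\int_\Omega e^{2\vartheta\dist(x,O)}|e^{t\Delta}\varphi|^2dx$ and optimizing in
$\vartheta>0$.

Write $\Sigma=\{t_1>\dots>t_n\}$, and fix $\eta>0$ such that all the gaps are at
least $2\eta$. Put $R_j=R^{5^{j-1}}$. Starting from $w_0=1/|\Omega|$, we construct
solutions $w_j$, defined for all real $t$, such that
\begin{equation}\label{ind}
w_j=\PP_{R_{j+1}}w_j,\qquad\int_\Omega w_j=1,\qquad
\|w_j(t)\|\le e^{R_{j+1}}\quad(t\ge-1).
\end{equation}
Suppose that $w_{j-1}$ is known, and let $\epsilon=R_j^{-2}$. By Proposition
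\ref{spec} on $O$, the operator $\PP_{R_j^2}\one_O$ is invertible on the range of
$\PP_{R_j^2}$, and its inverse has norm at most $e^{CR_j}$. So there is $\varphi$,
supported in $O$, with
\[
\PP_{R_j^2}\varphi=w_{j-1}(t_j-2\epsilon),\qquad\|\varphi\|\le e^{(C+1)R_j}.
\]
Set $w_j(t)=e^{(t-t_j+2\epsilon)\Delta}\PP_{R_j^4}\varphi$. It satisfies \eqref{ind}
for large $R$, because $R_{j+1}=R_j^5$. For $|t-t_j|\le\epsilon$, inequality
\eqref{DG} gives
\[
\|\one_\omega w_j(t)\|\le\big(e^{-d_0^2R_j^2/12}+e^{-R_j^2}\big)\|\varphi\|
\le e^{-R_j}.
\]
The difference $w_j-w_{j-1}$ contains only modes with $\lambda_k>R_j^2$. Hence, for
$t\ge t_j+\eta$,
\[
\|w_j(t)-w_{j-1}(t)\|\le e^{-\eta R_j^2}\|\varphi\|\le e^{-R_j}.
\]
So the smallness already obtained near $t_1,\dots,t_{j-1}$ is preserved. The lemma
holds with $w=w_n$ and $\ell=5^n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Suppose that the system is null controllable in time $T$. The controls can then be
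chosen with $\|u\|_{L^2}\le C\|y_0\|_{L^2}$; see
\cite[Proposition 12.1.2]{TW}. Put $\tau=T+A$. For such controls $B=0$ on
$(T,\infty)$, so the left-hand side of \eqref{dual} vanishes.

\textbf{Step 1: a wave packet which survives.} By Proposition \ref{res}, some entry
$G$ of $\bE_+$ is not smooth at a point $t_*>\tau$. Let $n_0\ge0$ be the lowest order
of a derivative of $G$ which jumps at $t_*$, and let $c_*\ne0$ be the jump. Let
$\mathbf e$ be the basis vector of $\R^r$ which selects the column of $G$.

Take a small $\delta>0$ and an integer $n\ge1$. Place in $(0,\delta)$ disjoint copies
of a fixed bump function, $n+1$ in number and each of width $\delta/(n+1)$. Some
linear combination $g$ of these satisfies
\[
\|g\|_{L^2}=1,\qquad\int t^jg(t)\,dt=0\quad(0\le j<n),\qquad
\|g^{(n_0+1)}\|_{L^2}\le C(n/\delta)^{n_0+1}.
\]
Let $P=\bE_+*(g\mathbf e)$. One component of $P$ is $G*g$, and
\[
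(G*g)^{(n_0+1)}(t_*+t)=c_*g(t)+O(\|g\|_{L^1}),\qquad0<t<\delta .
\]
We multiply by $g(t)$, integrate by parts, and use $\|g\|_{L^1}^2\le\delta$. For
small $\delta$, this yields
\begin{equation}\label{low}
\|P\|_{L^2(\tau,t_*+1)}\ge c\,(\delta/n)^{n_0+1}.
\end{equation}

\textbf{Step 2: the packet is hardly observed.} If $w$ solves the heat equation,
then $p=Pw$ solves \eqref{adj} with $p_0=g\mathbf e\,w$. Since the $\alpha_l$ are
constants, \eqref{trace} becomes
\[
q_l(\sigma,t)=(G_{l,\sigma}*g)(t)\,w(t-\alpha_l),\qquad
G_{l,\sigma}=\big(\one_{(\alpha_l,A)}f(\cdot,\sigma)\big)^\top*\bE_+\mathbf e .
\]
The functions $G_{l,\sigma}$ are piecewise analytic, uniformly in $\sigma$. Their
break points in $[0,\tau+A]$ lie in a finite set $\Sigma_0$, independent of $l$ and
$\sigma$. We take $w$ from Lemma \ref{hide}, with
$\Sigma=[0,\infty)\cap\bigcup_l(\Sigma_0-\alpha_l)$, and we choose
\[
\delta=R^{-\ell},\qquad n=\lceil2R^\ell\rceil .
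\]
In \eqref{dual}, the trace $q_l$ is needed only for $A+\alpha_l<t<\tau+\alpha_l$. If
$[t-\delta,t]$ meets $\Sigma_0$, then $|G_{l,\sigma}*g(t)|\le C$ and
$\|\one_\omega w(t-\alpha_l)\|\le Ce^{-R}$. Otherwise, Taylor's formula and the
vanishing moments of $g$ give
$|G_{l,\sigma}*g(t)|\le C(C\delta)^n\le C\exp(-2R^\ell)$, while
$\|w\|\le\exp(R^\ell)$. In both cases,
\begin{equation}\label{small}
\|\one_\omega q_l(\sigma,t)\|\le Ce^{-R}.
\end{equation}

\textbf{Step 3: choice of the initial datum.} For $a>0$, put
$h(a)=\int_0^AK(a+t)^\top P(\tau-t)\,dt$. This function vanishes for $a>A$, and the
equation of $P$ reads
\[
P(\tau+a)=h(a)+\int_0^aK(a')^\top P(\tau+a-a')\,da' .
\]
By Gronwall's lemma and \eqref{low}, $\|h\|_{L^2}\ge cR^{-2\ell(n_0+1)}$. We take
the initial datum, independent of $x$,
\[
y_0(a,a+\sigma)=\frac{\Pi(a,a+\sigma)}{\pi_2(\sigma)}\,\kappa(\sigma)\cdot h(a)
\qquad(0<\sigma<s_e),
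\]
with $y_0=0$ elsewhere. Then $\|y_0\|_{L^2}\le C\|h\|_{L^2}$, and
$B_0(t)=\int_0^AK(a+t)h(a)\,da$ for $t>0$. Since $\int_\Omega w=1$,
\[
\int_0^A\langle B_0(t),p(\tau-t)\rangle\,dt=\|h\|_{L^2}^2 .
\]
Now \eqref{dual} and \eqref{small} give $\|h\|_{L^2}^2\le Ce^{-R}\|h\|_{L^2}$. Thus
$cR^{-2\ell(n_0+1)}\le Ce^{-R}$, which is false for large $R$.
\end{proof}

\subsection{Proof of Theorem \ref{T4}}
We use two classical facts. The first is Titchmarsh's theorem on the support of a
convolution \cite[Theorem 4.3.3]{Hor}, applied to each mode. Let $g\ne0$ be scalar
and bounded, and let $U\in L^2(\R;\X)$ be nonzero, both with compact support. If
$\vartheta$ is continuous and nonnegative on $\supp g$, then
\begin{equation}\label{tit}
\max\supp\int g(a)e^{\vartheta(a)\Delta}U(\cdot-a)\,da=\max\supp g+\max\supp U .
\end{equation}
The second concerns finitely many impulses; compare \cite{QW}.

\begin{lemma}\label{imp}
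Let $z\in e^{\eta\Delta}\X$ with $\eta>0$. Take finitely many $z_l\in\X$ and
$a_l\in[0,\hat a)$. If
$e^{\hat a\Delta}z+\sum_le^{(\hat a-a_l)\Delta}\one_\omega z_l=0$, then $z=0$.
\end{lemma}

\begin{proof}
We may assume that the $a_l$ are distinct and that $a_L$ is the largest. Cancel the
injective operator $e^{(\hat a-a_L)\Delta}$. We find that $-\one_\omega z_L$ lies in
$e^{t\Delta}\X$ for some $t>0$, so it is real analytic in $\Omega$. It vanishes on
$\Omega\setminus\overline\omega$, hence everywhere. We remove this term and
conclude by induction.
\end{proof}

In the three examples, $\pi_2=1$ on $[0,A+s_e]$ and the arcs are juvenile. Let
$\bar\alpha$ be their largest age, and put $\eta=\hat a-\bar\alpha>0$. Equation
\eqref{ren0} becomes
\begin{gather}
b(s,t)=b_0(s,t)+\int_0^{s_e}\!\!\int_{\hat a}^AF(a,\sigma,s)\,e^{(a-\hat a)\Delta}
W(\sigma,t-a)\,da\,d\sigma,\label{renW}\\
W(\sigma,c)=e^{\hat a\Delta}b(\sigma,c)+\sum_l\one_{I_l}(\sigma)\,
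e^{(\hat a-\alpha_l(\sigma))\Delta}\one_\omega v_l(\sigma,c).\notag
\end{gather}
We have $W=0$ for $c<-\bar\alpha$, so $b=b_0$ for $t<\eta$. If $y_0$ is independent
of $x$, then \eqref{renW} shows that $b$ takes its values in $e^{\eta\Delta}\X$. In
that case Lemma \ref{imp} gives, almost everywhere,
\begin{equation}\label{Wb}
W(\sigma,c)=0\quad\Longrightarrow\quad b(\sigma,c)=0 .
\end{equation}
If $y(T)=0$, then $b$ and $W$ have compact support in time. Below, the initial data
used to disprove controllability vanish outside $\{0<s-a<s_e\}$. We write
$f_0(a)=(a-\hat a)_+(1-a/A)$ for $0\le a\le A$.

\medskip
\noindent\textbf{Proof of (1).} Here $F=f_0(a)e^{-(s-\sigma)^2}\kappa(s)$. Take
$y_0=\one_{\{a>A-\eta\}}$, so that $b_0$ is nonzero and supported in
$0\le t\le\eta$. Suppose that $y(T)=0$. Then $b\ne0$. Let $t_1$ be the last time in
its support. Since $b=b_0$ for $t<\eta$, both $b$ and $b_0$ vanish after $t_1$.

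The operator with kernel $e^{-(s-\sigma)^2}$ is injective on $L^2(0,s_e)$, by
analytic continuation in $s$ and the Fourier transform. So \eqref{renW} gives
\[
\int f_0(a)e^{(a-\hat a)\Delta}W(\sigma,t-a)\,da=0
\qquad\text{for }t>t_1\text{ and almost every }\sigma .
\]
By \eqref{tit}, $W=0$ for $c>t_1-A$. By \eqref{Wb}, $b=0$ for $c>t_1-A$, which
contradicts the choice of $t_1$.

\medskip
\noindent\textbf{Proof of (2).} Take a nonzero $g\ge0$ in
$C_c^\infty(\hat a+s_e,A)$. Take also $g_1\ge0$ in $C_c^\infty(\hat a,A)$, equal to
$1$ on $\supp g-[0,s_e]$. The kernel $\beta=g_1(a)g(\hat s)\kappa(s)/\pi_1(a)$
satisfies $(H_2)$--$(H_5)$, with $f(a,\sigma)=g(a+\sigma)$. In the variable
$\hat s=a+\sigma$, equation \eqref{ren} reads
\begin{gather*}
B(t)=B_0(t)+\int g(\hat s)\,e^{(\hat s-\hat a-s_e)\Delta}U(t-\hat s)\,d\hat s,\\
U(c)=e^{\hat a\Delta}Z(c)+\int_0^{s_e}e^{(\hat a+s_e-\sigma-\alpha(\sigma))\Delta}
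\one_\omega v(\sigma,c+\sigma)\,d\sigma,\\
Z(c)=\int_0^{s_e}\kappa(\sigma)\,e^{(s_e-\sigma)\Delta}B(c+\sigma)\,d\sigma .
\end{gather*}

Let first $\alpha=s_*$. Apply Lemma \ref{mom} to the constant function $1$ and to
$\rho(\sigma)=\hat a+s_e-s_*-\sigma$. Define $Z$ from $B_0$, so that it is supported
in $[-s_e,A]$, and set $v(\sigma,c+\sigma)=(\mathcal VZ(c))(\sigma)$. This control
acts at the times $c+\sigma+s_*$, which lie in $(0,2A+s_e)$. It gives $U=0$ and
$B=B_0$. Since $v(\cdot,c)=0$ for $c>A+s_e$, \eqref{ext} yields $y(2A+s_e)=0$.

Let now $\alpha=s_*-\sigma$. Put $s_g=\max\supp g$ and
$y_0=\one_{\{s_g-\eta<s<s_g\}}$, so that $B_0$ is nonzero and supported in
$[0,\eta]$. Suppose that $y(T)=0$, and let $t_1=\max\supp B$. As in (1), $B_0$
vanishes after $t_1$, and \eqref{tit} gives $U(c)=0$ for $c>t_1-s_g$. But now
\[
U(c)=e^{(\hat a+s_e-s_*)\Delta}\Big(e^{(s_*-s_e)\Delta}Z(c)
+\one_\omega\int_0^{s_e}v(\sigma,c+\sigma)\,d\sigma\Big).
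\]
For $c>t_1-s_g$, the analytic function $e^{(s_*-s_e)\Delta}Z(c)$ thus vanishes
outside $\omega$, so $Z(c)=0$. On the other hand, \eqref{tit} gives
$\max\supp Z=t_1$. This is a contradiction.

\medskip
\noindent\textbf{Proof of (3).} Here $F=f_0(a)\kappa(s)$. Since $2A-\bar\alpha>A$,
we may assume $T\ge A$. Take $y_0=\Pi\,\one_{\{a>\bar\alpha\}}$, and suppose that
$y(T)=0$. For $c>T-A$ and $a$ close to $A$, formula \eqref{sol} gives
\[
0=y(a,a+\sigma,c+a)=\Pi(a,a+\sigma)\,e^{(a-\hat a)\Delta}W(\sigma,c).
\]
By \eqref{Wb}, $B(c)=0$ for $c>T-A$. On the other hand, for $t>0$,
\[
B(t)=\int f_0(a)e^{(a-\hat a)\Delta}U(t-a)\,da,\qquad
U=s_e\one_{(-A,-\bar\alpha)}+\int_0^{s_e}W(\sigma,\cdot)\,d\sigma .
\]
As $W=0$ for $c<-\bar\alpha$, we have $\max\supp U\ge-\bar\alpha$. By \eqref{tit},
$\max\supp B\ge A-\bar\alpha$. Hence $T\ge2A-\bar\alpha$. \qed

\section{Further comments and open problems}

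\subsection{Supports with nonempty interior}
Assume $(H_1)$--$(H_6)$. Let $Q$ be an open subset of $(0,A)\times(0,S)$ which
meets $\{a<\hat a,\ 0<s-a<s_e\}$. It contains a family of juvenile arcs
$\alpha+\vartheta$, $0\le\vartheta\le\vartheta_0$, with $\alpha$ nonconstant. The
constant in \eqref{obsineq} depends on the arc only through $|I|$, the Lipschitz
constant of $\alpha$ and the oscillation of $\alpha$. We may therefore integrate
\eqref{obsineq} in $\vartheta$. The duality argument of Section 3 then gives null
controllability in time $(r+3)A$, with ordinary $L^2$ controls supported in
$\omega\times Q$. For these kernels, condition \eqref{geo} is thus unnecessary if
one accepts a longer time.

\subsection{The role of the localization in space}
The condition $\Omega\setminus\overline\omega\ne\emptyset$ is used only in Section
4. If $\omega=\Omega$, one juvenile age $\alpha$ with $I=[0,s_e]$ is enough for every
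kernel. Indeed, the control
$v(\sigma,c)=-e^{\alpha\Delta}b_0(\sigma,c)/\pi_2(\sigma)$ gives $b=b_0$ and
$y(2A)=0$. The obstruction of Theorem \ref{T2} therefore comes from localizing in
space and in age at the same time.

\subsection{Open problems}
\begin{itemize}
\item \textbf{The minimal time.} We do not claim that $(r+3)A$ is optimal in
Theorem \ref{T1}. Must the minimal time grow with the rank for some kernels?
\item \textbf{Regularity in size.} Lemma \ref{extra} uses that the net fertility is
entire. We do not know whether real analyticity on $[0,s_e]$ is enough.
\item \textbf{Arcs in the fertile ages.} Theorem \ref{T2} covers arcs of any constant
age. For an arc of nonconstant age inside $\{a>\hat a\}$, our proof of Theorem
\ref{T1} does not apply.
\end{itemize}

\section{Conclusion}
Under $(H_1)$--$(H_6)$, the two-dimensional control regions of \cite{SB} can be
reduced to an arbitrarily short juvenile arc, provided that the age varies along
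it. They cannot be reduced to finitely many arcs of constant age, however long the
control acts. The birth kernel matters. With Gaussian inheritance of the size at
birth, no finite family of juvenile arcs is enough. When the net fertility depends
on size alone, the roles of age and size can be exchanged.

\begin{thebibliography}{99}

\bibitem{AA} B. Ainseba and S. Ani\c ta, \emph{Local exact controllability of the
age-dependent population dynamics with diffusion}, Abstr. Appl. Anal. 6 (2001),
357--368.

\bibitem{BS} M. Bargo and Y. Simpor\'e, \emph{Birth control and turnpike property of
Lotka--McKendrick models with diffusion}, arXiv:2409.11247.

\bibitem{BM} N. Burq and I. Moyano, \emph{Propagation of smallness and control for
heat equations}, J. Eur. Math. Soc. 25 (2023); arXiv:1912.07402.

\bibitem{Dav} E. B. Davies, \emph{Heat kernel bounds, conservation of probability and
the Feller property}, J. Anal. Math. 58 (1992), 99--119.

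\bibitem{DM} T. Duyckaerts and L. Miller, \emph{Resolvent conditions for the control
of parabolic equations}, J. Funct. Anal. 263 (2012), 3641--3673.

\bibitem{Hen} D. Henry, \emph{Small solutions of linear autonomous functional
differential equations}, J. Differential Equations 8 (1970), 494--501.

\bibitem{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential
Operators I}, Springer, 1983.

\bibitem{LR} G. Lebeau and L. Robbiano, \emph{Contr\^ole exact de l'\'equation de la
chaleur}, Comm. Partial Differential Equations 20 (1995), 335--356.

\bibitem{MTZ} D. Maity, M. Tucsnak and E. Zuazua, \emph{Controllability and positivity
constraints in population dynamics with age structuring and diffusion}, J. Math.
Pures Appl. 129 (2019), 153--179.

\bibitem{MTZ2} D. Maity, M. Tucsnak and E. Zuazua, \emph{Controllability of a class of
infinite dimensional systems with age structure}, Control Cybernet. 48 (2019), no.~2.

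\bibitem{Mil} L. Miller, \emph{Geometric bounds on the growth rate of
null-controllability cost for the heat equation in small time}, J. Differential
Equations 204 (2004), 202--226.

\bibitem{Ol} G. Olive, \emph{Compactness-uniqueness method for null controllability},
arXiv:2611.14790.

\bibitem{QW} S. Qin and G. Wang, \emph{Controllability of impulse controlled systems of
heat equations coupled by constant matrices}, J. Differential Equations 263 (2017),
6456--6493.

\bibitem{Sim} Y. Simpor\'e, \emph{Null controllability of size-age dependent population
dynamics models}, arXiv:2408.05291.

\bibitem{SB} Y. Simpor\'e and U. Biccari, \emph{Controllability and positivity
constraints in population dynamics with age, size structuring and diffusion},
arXiv:2209.04018.

\bibitem{SEB} Y. Simpor\'e, Y. El gantouh and U. Biccari, \emph{Null controllability
for a degenerate structured population model}, arXiv:2209.03645.

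\bibitem{TW} M. Tucsnak and G. Weiss, \emph{Observation and Control for Operator
Semigroups}, Birkh\"auser, 2009.

\bibitem{Webb} G. F. Webb, \emph{Population models structured by age, size, and spatial
position}, in Structured Population Models in Biology and Epidemiology, Lecture Notes
in Math. 1936, Springer, 2008, 1--49.

\end{thebibliography}

\end{document}
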